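# Cache-Aided Matrix Multiplication Retrieval with Nonlinear Placement

Claude

*Autonomous unpublished manuscript*

## Abstract

In cache-aided matrix multiplication retrieval, each of $K$ users has memory for a fraction $\mu$ of a library of $N$ matrices of size $s\times r$, and later requests the product of two of them. Wan, Sun, Ji, Tuninetti and Caire proposed row-partition and column-partition schemes for this problem. This paper determines exactly how much these schemes can be improved in several regimes, in the limit of large matrices and fields.

For fat matrices ($a=r/s\ge1$) and $1-\mu\le 1/K$, row partition is shown to be optimal among all linear placements. For $1-\mu\le 1/(aK\min(K,4))$, a nonlinear placement divides its load by $2-(1-\mu)/a$, and as $N\to\infty$ no placement of any kind does better. Together with a small-cache result, this gives the whole single-user tradeoff for fat matrices as $N\to\infty$.

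For tall matrices with $a\le1/2$ and a single user whose cache encodes each matrix separately, the optimal load $R$ solves $\mu=a(1-R)+(1-a)\sqrt{1-R}$, whereas the best linear placement has load $1-\mu^2$.

**Index Terms:** Coded caching; matrix multiplication retrieval; nonlinear placement.

## I. Introduction

Caches filled during off-peak hours allow one broadcast symbol to serve several users. Maddah-Ali and Niesen (MAN) [1] quantified this gain for users who request files. The same load is achievable when the users request linear combinations of files [3], and for file retrieval no placement can improve on uncoded placement by more than a factor of about 2 [4].

Wan, Sun, Ji, Tuninetti and Caire [2] considered users who request the product of two library matrices. They proposed a structure-agnostic scheme, two baseline schemes, and schemes that partition the matrices by rows or by columns. For fat matrices and $N\ge2K$, they proved that row partition is within a factor of 2 of the best uncoded placement. They asked for better schemes and for a nontrivial converse for tall matrices. To our knowledge, their bounds remain the best published for this problem.

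This paper starts from the observation that $A^{\rm T}B$ is unchanged when $(A,B)$ is replaced by $(g^{-\rm T}A,gB)$ for an invertible $g$. If the symbols missing from a cache are arranged along this symmetry, one transmitted symbol can make up for a missing symbol in both factors. We construct such placements in a form compatible with coded multicasting, and we prove matching converse bounds in the regimes listed below.

### A. Main Contributions

- For fat matrices, any number of users and $N\to\infty$, we find the optimal load under arbitrary placement on an interval of large cache sizes. For $a>1$, we also find it on an interval of small cache sizes. For one user, the two intervals cover all cache sizes.
- We prove a converse for all linear placements, including those that code across matrices. Row partition meets it for fat matrices when $\mu\ge1-1/K$. Column partition meets it for tall matrices when $K=1$.
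- For tall matrices, we construct placements from isotropic subspaces. For one user and $\mu\ge(2a-1)/(4a)$, the construction is optimal among placements that encode each matrix separately. For any fixed $K$, a variant beats every linear placement by a factor approaching $1+a$, as $N\to\infty$ and then $\mu\to1$.
- For fat matrices, we multiply the load of the multi-request baseline of [2] by $1-1/(8a)$ at every cache size. We use an additive representation of the product, and show that its length is asymptotically minimal.

### B. Paper Organization

Section II collects algebraic facts, and Section III describes the model. Section IV states and discusses the results. Section V gives the schemes, and Section VI concludes. The converse proofs are in the appendices.

### C. Notation Convention

We write $[n]=\{1,\dots,n\}$. Entropies and logarithms are in base $q$ unless another base is shown, and a symbol is an element of $\mathbb F_q$. Terms $O(\cdot)$ and $o(\cdot)$ in $s$ may depend on $K,N,a,\mu$, but not on $q$.

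## II. Preliminary Results on Matrix Products

The first lemma is the factorization used in [2] for column partition with $a>1$.

**Lemma 1.** Every $n\times r$ matrix $Y$ with $n\le r$ factors as $Y=Y^\circ Q$, where $Y^\circ$ is $n\times n$ and some $n$ columns of $Q$ form $I_n$. The matrix $Q$ is specified by $n(r-n)$ symbols and an $r$-bit list of these columns.

*Proof.* Let $Y^\circ$ consist of $n$ columns that span the column space of $Y$, and express the other columns in terms of them. ∎

**Lemma 2.** For $\rho\le(s-1)/2$, there is an invertible linear change of row coordinates $A\mapsto(A_1,A_2,A_3)$, with blocks of $\rho$, $s-2\rho$ and $\rho$ rows, such that
$$A^{\rm T}B=A_1^{\rm T}B_3+A_2^{\rm T}\Lambda B_2+A_3^{\rm T}B_1\tag{1}$$
for a fixed matrix $\Lambda$. For odd $q$, one may prescribe $A_3=V^{\rm T}A$, where $V$ is any $s\times\rho$ matrix of rank $\rho$ with $V^{\rm T}V=0$.

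*Proof.* We must split $\rho$ hyperbolic planes off the form $x^{\rm T}y$. For odd $q$, a nondegenerate form of dimension at least 3 is isotropic, and a totally isotropic subspace extends to a hyperbolic subspace of twice its dimension [8]. This gives both claims.

For even $q$, the vectors $e_1+e_2$ and $e_2+e_3$ form a hyperbolic pair. Their orthogonal complement has the orthonormal basis $e_1+e_2+e_3,e_4,\dots,e_s$, so the step can be repeated. ∎

**Lemma 3.** A uniform $n\times s$ matrix with $n\le s$ has expected rank at least $n-1$.

*Proof.* Its left kernel has expected size $1+(q^n-1)q^{-s}\le2$. Apply Jensen's inequality. ∎

## III. System Model

We use the $(K,N,a)$ model of [2], with $N\ge2$. The library consists of independent uniform matrices $W_1,\dots,W_N\in\mathbb F_q^{s\times r}$, where $a=r/s$. The unit of load is the size of one product,
$$F=\begin{cases}r^2,&a\le1,\\(2a-1)s^2,&a\ge1.\end{cases}$$

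*a) Placement phase.* User $k$ stores a function $Z_k$ of the library, consisting of at most $Msr$ symbols. We put $\mu=M/N$ and $\epsilon=1-\mu$.

*b) Delivery phase.* Each user requests some product $W_i^{\rm T}W_j$. The server broadcasts a message $X$ of at most $RF$ symbols, which may be any function of the library and the demands.

*c) Correctness.* For every library and every choice of demands, each user must recover its product from its cache, $X$ and the demands.

*d) Objective.* $R^\star$ is the limit inferior of the least feasible $R$ as $\min(q,s)\to\infty$.

*e) Types of placement.* A placement is *linear* if each $Z_k$ is an $\mathbb F_q$-linear function of the whole library. This includes uncoded placement. It is *intra-file* if $Z_k=(\phi_{k,1}(W_1),\dots,\phi_{k,N}(W_N))$ for arbitrary functions $\phi_{k,i}$. The optimal loads under these constraints are $R^\star_{\rm lin}$ and $R^\star_{\rm intra}$. The delivery is unrestricted in both cases, and both loads are at least $R^\star$.

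**Remark 1 (Rounding).** A scheme may exceed the cache size by $o(s^2)$ symbols. The server can broadcast the excess of each cache during delivery without changing the limiting load. □

## IV. Main Results and Discussions

### A. Main Results

Let $R_{\rm MAN}(x)$ be the piecewise linear function through the points $\big(\frac tK,\frac{K-t}{t+1}\big)$, $t=0,\dots,K$. It equals $K-K(K+1)x/2$ for $x\le1/K$, and $1-x$ for $x\ge1-1/K$.

We first state the achievable loads, which are proved in Section V.

**Theorem 1 (Echelon schemes).** For $a\ge1$,
$$R^\star_{\rm intra}\le\frac{a\epsilon}{2a-1}\qquad\text{if }\epsilon\le\frac1{aK^2},\tag{2}$$
$$R^\star_{\rm intra}\le K-\frac{K(K+1)a\mu}{2a-1}\qquad\text{if }\mu\le\frac{a-1}{aK}.\tag{3}$$

The interval in (2) shrinks quadratically with $K$. The next scheme attains the same load on an interval of length $1/(4aK)$, and it applies at every cache size.

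**Theorem 2 (Additive scheme).** Let $a\ge1$. If $x_1,x_2\in[0,1]$ satisfy $a\mu=(a-\frac14)x_1+\frac14x_2$, then
$$R^\star_{\rm intra}\le\frac{2(a-\frac14)R_{\rm MAN}(x_1)+\frac14R_{\rm MAN}(x_2)}{2a-1}.\tag{4}$$

The choice $x_1=1$ gives the load in (2) for all $\epsilon\le1/(4aK)$. The choice $x_1=x_2=\mu$ gives $1-1/(8a)$ times the multi-request baseline load $\frac{2a}{2a-1}R_{\rm MAN}(\mu)$ of [2].

For $a<1$, let $u\in[0,1]$ be the unique solution of
$$au^2+(1-a)u=\mu.\tag{5}$$
Note that $u>\mu$ whenever $0<\mu<1$.

**Theorem 3 (Kernel schemes).** Let $a<1$.

1. If $K=1$ and $\mu\ge(2a-1)/(4a)$, then $R^\star_{\rm intra}\le1-u^2$.
2. For fixed $K$ and $a$, as $\epsilon\to0$,
$$\limsup_{N\to\infty}R^\star\le\frac{2\epsilon}{1+a}+O(\epsilon^2).$$

We next state the converse results, which are proved in Appendices A–D.

**Theorem 4 (Optimality for fat matrices under arbitrary placement).** For $a\ge1$,
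$$R^\star\ge\frac{a\epsilon-\frac1{2N}}{2a-1}.\tag{6}$$
If also $N\ge2K$, then
$$R^\star\ge K-\frac{K(K+1)aM}{(2a-1)(N-2K+1)}.\tag{7}$$
Consequently, for fixed $K,a,\mu$,
$$\lim_{N\to\infty}R^\star=\begin{cases}\dfrac{a\epsilon}{2a-1},&\epsilon\le\dfrac1{aK\min(K,4)},\\[3mm]K-\dfrac{K(K+1)a\mu}{2a-1},&\mu\le\dfrac{a-1}{aK}.\end{cases}\tag{8}$$
For $K=1$, the two cases cover all $\mu\in[0,1]$.

**Theorem 5 (Converse under linear placement).** For all $K\ge1$ and $N\ge2$,
$$R^\star_{\rm lin}\ge\begin{cases}1-\mu^2,&a\le1,\\[1mm]\dfrac{2a\epsilon-\epsilon^2}{2a-1},&a\ge1.\end{cases}\tag{9}$$
Equality is attained by the row-partition scheme of [2] when $a\ge1$ and $\epsilon\le1/K$. It is attained by the column-partition scheme of [2] when $a\le1$ and $K=1$.

**Theorem 6 (Converse for tall matrices under intra-file placement).** For $a<1$ and all $K\ge1$, $N\ge2$,
$$R^\star_{\rm intra}\ge1-u^2.$$
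Equality holds when $K=1$ and $\mu\ge(2a-1)/(4a)$. In particular, it holds at every cache size when $K=1$ and $a\le1/2$.

The last result shows that the constant $1/4$ in Theorem 2 cannot be raised by finding a shorter additive representation. Section V-B attains the bound up to $O(s)$.

**Theorem 7 (Length of additive representations).** Let $r\ge s$, let $\Gamma$ be a finite abelian group, and let $\alpha,\beta:\mathbb F_q^{s\times r}\to\Gamma$ be arbitrary maps. If $\alpha(A)+\beta(B)$ determines $A^{\rm T}B$ for all $A,B$, then
$$\log|\Gamma|\ge2rs-s^2/4-5.$$

**Remark 2 (The factor of 2 in [2]).** On the first interval of (8), the converse of [2] for uncoded placement equals $a\epsilon/(2a-1)$. For $\epsilon>0$ and $\mu>0$, Theorem 5 shows that no linear placement reaches this value. Theorem 4 shows that it is nevertheless the optimal load over all placements as $N\to\infty$. □

### B. High-level Strategies for Theorems 1–3

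The two examples ignore zero pivots. The general schemes handle all matrices.

**Example 1 (Echelon scheme).** Let $K=2$, $s=r=2$ and $\mu=3/4$. Write the rows of $A$ as $a_1(1,a_2/a_1)$ and $a_3(1,a_4/a_3)$. Both users cache the two ratios. In addition, user 1 caches $a_3$ and user 2 caches $a_1$. The other matrices are treated in the same way.

Suppose the demands are $A^{\rm T}B$ and $C^{\rm T}D$. User 1 lacks $a_1$ and $b_1$, but needs only $a_1b_1$. Likewise, user 2 needs only $c_3d_3$. The single symbol $a_1b_1+c_3d_3$ serves both users, so the load is $1/4$.

**Example 2 (Additive scheme).** Let $s=r=2$ and $q\equiv1\pmod4$. In suitable row coordinates, $A^{\rm T}B=A_1^{\rm T}B_3+A_3^{\rm T}B_1$. Write $A_1=u_AA_3+(0,a')$, and similarly for $B$. The product is determined by $(A_3,a')$, $(B_3,b')$ and $u_A+u_B$, which are seven symbols in place of eight.

For large matrices, $u_A$ becomes a matrix with about $s^2/4$ entries. It enters only through a sum, so it can be split into any number of subfiles without losing the saving.

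For tall matrices, we restrict $A$ and $B$ to the kernels of $A_3$ and $B_3$. The outer terms of (1) then vanish. A user can therefore compute a block of the product without storing $A_1$ or $B_1$.

### C. Numerical Evaluations

The table compares loads as $N\to\infty$. In this limit, the load of the structure-agnostic scheme of [2] tends to $K$.

| $a$ | $K$ | $\mu$ | Best load in [2] | New load | New load is optimal among |
|---|---|---|---|---|---|
| 1 | 2 | 3/4 | 7/16 | 1/4 | all placements |
| 1 | 4 | 15/16 | 31/256 | 1/16 | all placements |
| 1 | 10 | 39/40 | 79/1600 | 1/40 | all placements |
| 2 | 1 | 1/2 | 7/12 | 1/3 | all placements |
| 1/2 | 1 | 3/8 | 55/64 | 3/4 | intra-file placements |

In every row, the load of [2] is optimal among linear placements.

### D. Comparison to Distributed Compression for Matrix Products

Additive representations go back to Körner and Marton [5]. Malak [6] combines their code with nonlinear maps to lower the sum rate for products of correlated matrices. Theorem 7 concerns a different quantity, the size of a group that works for all inputs. Once a representation is available, we deliver the sum as in linear function retrieval [3].

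Ordentlich and Polyanskiy [7] study separately compressed real matrices and the squared error of their product. Theorem 6 treats a finite-field counterpart, in which a server that knows both matrices must make the recovery exact.

## V. Novel Achievable Schemes

We use MAN delivery [1] in the following form. Partition $n$ positions into classes indexed by sets $\mathcal T\subseteq[K]$, with the class sizes of the MAN placement for memory fraction $x$. Suppose that user $k$ wants a string $Y_k$ of length $n$, and that the users in $\mathcal T$ know the class-$\mathcal T$ part $Y_{k,\mathcal T}$ of every wanted string. Then the sums $\sum_{k\in\mathcal S}Y_{k,\mathcal S\setminus\{k\}}$, for $\mathcal S\subseteq[K]$, serve all users with $nR_{\rm MAN}(x)+O(1)$ symbols.

### A. Echelon Schemes: Proof of Theorem 1

#### 1) Large caches

*Placement phase.* Let $n=\lfloor s\sqrt{a\epsilon}\rfloor$, so that $Kn\le s$. Fix $K$ disjoint blocks of $n$ rows. Factor block $j$ of each library matrix $A$ as $A_j^\circ Q_{A,j}$ by Lemma 1.

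User $k$ caches the rows outside the blocks, every $Q_{A,j}$, and $A_j^\circ$ for all $j\ne k$. This takes $sr-n^2+O(s)=\mu sr+O(s)$ symbols per matrix.

*Delivery phase.* If user $k$ requests $A^{\rm T}B$, the only term that it cannot compute is $Q_{A,k}^{\rm T}Y_kQ_{B,k}$, where $Y_k=(A_k^\circ)^{\rm T}B_k^\circ$. Every other user can compute $Y_k$. The server sends $\sum_kY_k$, which has $n^2\le a\epsilon s^2$ symbols. This proves (2).

#### 2) Small caches

For $a=1$, (3) is the trivial load $K$ at $\mu=0$. Assume that $a>1$.

*Placement phase.* Factor each matrix as $A=A^\circ Q_A$, with $n=s$. All users cache the column lists. The $s(r-s)$ free symbols of $Q_A$ are placed by MAN with fraction $x=a\mu/(a-1)\le1/K$.

*Delivery phase.* For each demand $A^{\rm T}B$, the server sends $(A^\circ)^{\rm T}B^\circ$ directly. Two rounds of MAN delivery give every user its $Q_A$ and $Q_B$. The number of symbols is
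$$s^2\big[K+2(a-1)R_{\rm MAN}(x)\big]+O(1)=s^2\big[K(2a-1)-K(K+1)a\mu\big]+O(1).$$
This proves (3). ∎

### B. Additive Scheme: Proof of Theorem 2

Apply Lemma 2 with $\rho=\lfloor(s-1)/2\rfloor$. Let the additive group of $\rho\times\rho$ matrices act on $\mathbb F_q^{s\times r}$ by
$$U\cdot(A_1,A_2,A_3)=(A_1+UA_3,\ A_2,\ A_3).$$
A matrix $U$ of rank $j$ fixes $q^{sr-jr}$ points, and there are at most $q^{2\rho j}$ such matrices. Since $2\rho\le r$, Burnside's lemma bounds the number of orbits by
$$q^{-\rho^2}\sum_{j=0}^{\rho}q^{2\rho j+sr-jr}\le(\rho+1)q^{sr-\rho^2}.$$

Give each orbit a representative and a label of $sr-\rho^2+O(s)$ symbols. For each $A$, fix $U_A$ with $A=U_A\cdot\bar A$, where $\bar A$ is the representative of its orbit. By (1),
$$A^{\rm T}B=\bar A^{\rm T}\bar B+\bar A_3^{\rm T}\,(U_A^{\rm T}+U_B)\,\bar B_3.\tag{10}$$
Thus the sum of $(\text{label}(A),0,U_A^{\rm T})$ and $(0,\text{label}(B),U_B)$ determines the product. Its length is $2rs-s^2/4+O(s)$.

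*Placement phase.* Place the labels by MAN with fraction $x_1$. Place the matrices $U_A$ by MAN with fraction $x_2$, always assigning positions $(i,j)$ and $(j,i)$ to the same class. The memory per matrix is $(sr-\rho^2)x_1+\rho^2x_2+O(s)=\mu sr+O(s)$.

*Delivery phase.* Two rounds of MAN delivery give each user the labels of its two factors. The classes of positions are invariant under transposition, so the users in $\mathcal T$ know the class-$\mathcal T$ part of $U_A^{\rm T}+U_B$ for every pair of library matrices. One more round therefore delivers these sums, and each user applies (10).

The server sends $2(sr-\rho^2)R_{\rm MAN}(x_1)+\rho^2R_{\rm MAN}(x_2)+O(s)$ symbols. Dividing by $F$ gives (4). ∎

### C. Kernel Schemes: Proof of Theorem 3

#### 1) One user

By (5), the condition on $\mu$ is equivalent to $a(1-u)\le1/2$. We can therefore apply Lemma 2 with $\rho=(1-u)r-O(1)$.

*Placement phase.* Factor $A_3=A_3^\circ Q_A$ by Lemma 1. Choose an invertible matrix $G_A$, as a function of $Q_A$, such that $Q_AG_A=[I_\rho\mid0]$. Let $P_A$ consist of its last $r-\rho$ columns, so that $A_3P_A=0$.

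The user caches $Q_A$ and $A_2P_A$. Up to $O(s)$, the memory per matrix is
$$\rho(r-\rho)+(s-2\rho)(r-\rho)=(s-\rho)(r-\rho)=\big(au^2+(1-a)u\big)sr.$$

*Delivery phase.* By (1), the lower right block of $G_A^{\rm T}A^{\rm T}BG_B$ is $(A_2P_A)^{\rm T}\Lambda(B_2P_B)$, which the user knows. The server sends the other $r^2-(r-\rho)^2$ entries. The user then inverts $G_A$ and $G_B$, and the load tends to $1-u^2$.

#### 2) Several users

Since $R^\star$ is a limit inferior, we may take $q$ odd and larger than $N$. For small $\epsilon>0$, put
$$\gamma=\frac{a\epsilon}{1+a}+2\epsilon^2,\qquad n=\lfloor\gamma s\rfloor,\qquad\rho=Kn.$$

Suppose first that every library matrix has rank greater than $2\rho$. We construct $V$ with $V^{\rm T}V=0$ such that every $V^{\rm T}W_i$ has rank $\rho$.

After $j<\rho$ columns have been chosen, let $\mathcal V$ be their span. The next column must be an isotropic vector of $\mathcal V^\perp$ outside every subspace $\mathcal V+\ker W_i^{\rm T}$. A quadratic form in $d$ variables has at least $q^{d-2}$ zeros, by Warning's theorem. There are thus at least $q^{s-j-2}$ candidates, of which at most $Nq^{j+s-2\rho-1}<q^{s-j-2}$ are excluded. The construction can be completed, and we apply Lemma 2 with this $V$.

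*Placement phase.* Choose an invertible $G_A$, as a function of $A_3$, and write
$$A_3G_A=[I_\rho\mid0],\qquad A_2G_A=[E_A\mid E'_A],\qquad A_1G_A=[\,*\mid L_A].$$
Split the $\rho$ columns of $E_A$ and the $\rho$ rows of $L_A$ into $K$ blocks of size $n$.

Every user caches $V$. For each library matrix $A$, user $k$ also caches $A_3$, $E'_A$, and all blocks of $E_A$ and $L_A$ except the $k$th. The memory per matrix is
$$\rho r+(s-2\rho)(r-n)+(\rho-n)(r-\rho)\le sr-n(s+r)+2n^2.$$
For small $\epsilon$ we have $\gamma\le\epsilon$, so this is at most $(\mu-2\epsilon^2)sr+O(s)$. When $N$ is large, the unused memory holds $V$.

*Delivery phase.* By (1),
$$G_A^{\rm T}A^{\rm T}BG_B=\begin{bmatrix}*&E_A^{\rm T}\Lambda E'_B+L_B\\(E'_A)^{\rm T}\Lambda E_B+L_A^{\rm T}&(E'_A)^{\rm T}\Lambda E'_B\end{bmatrix}.$$
The server sends each user's upper left block directly. All users know the lower right blocks.

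In every product, the $k$th row block of the upper right part and the $k$th column block of the lower left part are known to all users other than $k$. One sum over the users therefore delivers all remaining entries. The total is at most $K\rho^2+2nr$ symbols, which gives the load $2\epsilon/(1+a)+O(\epsilon^2)$.

Finally, a matrix $A$ of rank at most $2\rho$ is cached in full, using at most $2\rho(s+r)$ symbols. This is within its memory allowance for small $\epsilon$. The scheme is run with $A$ replaced by a rank-$r$ matrix, determined by $A$, whose column space contains that of $A$. Every user knows this replacement and can recover products involving $A$ from products involving it. ∎

## VI. Conclusions

For fat matrices and $\epsilon\le1/(aK\min(K,4))$, row partition is the best linear placement. As $N\to\infty$, arbitrary placement improves on it by exactly the factor $2-\epsilon/a$. For tall matrices with $a\le1/2$, equation (5) gives the complete single-user tradeoff under intra-file placement.

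Three cases remain open: intermediate cache sizes for $K\ge2$, a matching converse for tall matrices under arbitrary placement, and the single-user range $1/2<a<1$, $\mu<(2a-1)/(4a)$.

## Appendix A: Proof of Theorem 4

### A. Converse

Let $w_1,\dots,w_{Nr}$ be the columns of $[W_1\mid\dots\mid W_N]$. The first $s$ belong to $W_1$, so the $N$ products $W_1^{\rm T}W_j$ determine all the vectors
$$Y_c=(w_b^{\rm T}w_c)_{b\le\min(c-1,s)}.$$
The vectors $Y_1,\dots,Y_{c-1}$ are functions of $w_1,\dots,w_{c-1}$. By Lemma 3, $Y_c$ has entropy at least $\min(c-1,s)-1$ given these columns. One cache and $N$ broadcasts determine all $N$ products, so
$$Msr+NRF\ge Nrs-s^2/2-O(s).$$
This proves (6).

For (7), let $N'=\lfloor N/2\rfloor$ and consider the independent products $C_j=W_{2j-1}^{\rm T}W_{2j}$, $j\in[N']$. Each has entropy at least $F-O(s)$. Indeed, by Lemma 3, the first $s$ columns of $A^{\rm T}B$ have entropy at least $r(s-1)$ given $B$. The remaining columns have entropy at least $(r-s)(s-1)$ given $A$ and the first $s$ columns of $B$.

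Let user $k$ request $C_{j_k}$. As in [4, Lemma 2], reveal the caches one at a time and apply the chain rule after each decoding step. This gives
$$RF\ge\sum_{k=1}^KH(C_{j_k}\mid Z_1,\dots,Z_k,C_{j_1},\dots,C_{j_{k-1}}).$$
Choose distinct $j_1,j_2,\dots$ successively. Under the conditioning in term $k$, the $N'-k+1$ unused products have joint entropy at least $(N'-k+1)F-kMsr-O(s)$. Hence some choice of $j_k$ makes that term at least
$$F-\frac{kMsr}{N'-k+1}-O(s).$$
Summing over $k$ and using $2(N'-k+1)\ge N-2K+1$ gives (7).

### B. Achievability

The first case of (8) is achieved by (2) for $K\le4$, and by (4) with $x_1=1$ for $K\ge4$. The second case is achieved by (3). ∎

## Appendix B: Proof of Theorem 5

### A. Converse

We bound the rank of the derivative of the product along the directions that the cache does not see. We then pass from this rank to the number of possible products, by the Jacobian and Bézout argument used for polynomial sources in [10].

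*Step 1: Reduction to two matrices.* The kernel of the placement map of user 1 has dimension at least $\epsilon Nsr$. Apply Han's inequality to a uniform element of this kernel. It shows that the projection $\mathcal T$ of the kernel onto some two distinct library matrices has dimension at least $2\epsilon sr$.

All pairs in a coset $(A,B)+\mathcal T$ are consistent with one cache content. The product therefore takes at most $q^{RF}$ values on each coset. Its derivative along $\mathcal T$ is the linear map
$$J_{A,B}(A',B')=A'^{\rm T}B+A^{\rm T}B',\qquad(A',B')\in\mathcal T.$$
Let $d$ be the rank of this map when the entries of $A$ and $B$ are indeterminates. Put $h=\min(r,s)$. The next two steps show that
$$d\ge2hr\epsilon-h^2\epsilon^2.\tag{11}$$

*Step 2: Reduction to a coordinate subspace.* Give position $(l,i)$ of the first matrix the weight $lr+i$, and position $(l,j)$ of the second the weight $-lr+j$. These weights are all distinct. By Gaussian elimination, $\mathcal T$ has a basis whose members have distinct nonzero positions of lowest weight.

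Let $\Omega$ be the set of these positions. Suppose it contains $xsr$ positions of the first matrix and $ysr$ of the second. Then $x,y\le1$ and $x+y\ge2\epsilon$.

For an indeterminate $\tau$, let $S_\tau$ multiply every entry of a pair of matrices by $\tau$ raised to its weight. For any pair $(A^*,B^*)$ and any $Y\in\mathcal T$, substitution gives
$$\tau^{i+j}\big[J_{S_\tau^{-1}(A^*,B^*)}(Y)\big]_{ij}=\big[J_{A^*,B^*}(S_\tau Y)\big]_{ij},$$
where $J$ is extended to all pairs by the same formula. For each basis member $Y$, divide $S_\tau Y$ by its lowest power of $\tau$ and then set $\tau=0$. Specialization cannot increase rank. Thus $d$ is at least the rank of $J_{A^*,B^*}$ on the unit vectors indexed by $\Omega$.

*Step 3: Choice of the point.* Choose $A^*$ and $B^*$ independently and uniformly among the $0/1$ matrices with $h$ ones, no two in the same row or column. Each unit vector is mapped to zero or to a matrix unit. The rank in Step 2 is therefore the number of output positions hit.

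Output position $(i,j)$ is hit from the first matrix if $B^*_{lj}=1$ for some $(l,i)\in\Omega$. This has a probability $p_i$ that does not depend on $j$, and $\sum_ip_i=xh$. Independently, it is hit from the second matrix with a probability $p'_j$, where $\sum_jp'_j=yh$. The expected rank is
$$\sum_{i,j}(p_i+p'_j-p_ip'_j)=hr(x+y)-h^2xy\ge2hrz-h^2z^2,$$
where $z=(x+y)/2\in[\epsilon,1]$. The last expression is increasing on $[0,1]$, which proves (11).

*Step 4: Counting products.* We use three standard facts.

- A nonzero polynomial of degree $e$ has average vanishing multiplicity at most $e/q$ over the points with coordinates in $\mathbb F_q$ [9].
- A polynomial of degree at most $e$ that is nonzero at one such point is nonzero at a fraction at least $2^{-e}$ of them. This follows from the minimum distance of Reed–Muller codes.
- A system of $e$ equations of degree at most 2 in $e$ variables has at most $2^e$ solutions with nonsingular Jacobian, by Bézout's theorem.

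Take a $d\times d$ submatrix of $J$ with nonzero determinant. This determinant has degree $d$, and its multiplicity at a point is at least the corank there. By the first fact, $J_{A,B}$ has rank $d'\ge(1-1/q)d$ at some pair $(A,B)$ over $\mathbb F_q$.

Restrict the product to a suitable $d'$-dimensional affine subspace of $(A,B)+\mathcal T$ and to $d'$ output entries. We obtain a map $\mathbb F_q^{d'}\to\mathbb F_q^{d'}$ of degree at most 2, whose Jacobian determinant has degree at most $d'$ and is nonzero at one point.

By the second fact, the Jacobian is nonsingular at $(q/2)^{d'}$ points or more. By the third, the map takes at least $(q/4)^{d'}$ values. For $q\ge4$, it follows that
$$RF\ge(1-1/q)(1-\log4)(2hr\epsilon-h^2\epsilon^2).$$
Letting $q\to\infty$ proves (9).

### B. Achievability

For $a\ge1$ and $\epsilon\le1/K$, use the row-partition scheme of [2, Theorem 3] with $\ell=K$. Each user lacks its own block of $\epsilon s$ rows, and the scheme sends $2r\epsilon s-\epsilon^2s^2+o(s^2)$ symbols.

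For $a\le1$ and $K=1$, the column-partition scheme of [2, Theorem 4] has load $1-\mu^2$. Both placements are uncoded. ∎

## Appendix C: Proof of Theorem 6

Achievability follows from Theorem 3. For the converse, we consider only user 1.

The range of its cache is the product of the ranges of the $N$ encoders. Hence there are two library matrices $A,B$ whose encodings $\phi(A),\psi(B)$ take $q^{m_A}$ and $q^{m_B}$ values, with
$$m_A+m_B\le2\mu sr.$$
Fix the other matrices and put $L=RF$. Given $\phi(A)$ and $\psi(B)$, the product $C=A^{\rm T}B$ takes at most $q^L$ values. We may assume that $L\le r^2$. Let $n=s-r$ and $c=\lceil\log_2(2s)\rceil$, and take $s$ large.

The following lemma says that a random linear combination of the rows of $B$ remains unpredictable even after $A$, $C$ and $\psi(B)$ are revealed.

**Lemma 4.** Let $k\in[r]$ satisfy
$$kn\le rs-m_B-L-c(s+2).\tag{12}$$
Let $x\in\mathbb F_q^s$ be uniform, and let $P$ be a uniform $r\times k$ matrix of rank $k$, with $x,P,A,B$ independent. Then
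$$H\big(x^{\rm T}BP\mid x,P,A,C,\psi(B)\big)\ge k-4.$$
The same statement holds with the roles of $A$ and $B$ exchanged.

*Proof.* Except with probability at most $q^{r-s}$, the matrix $A$ has rank $r$. Fix such an $A$. The values of $(\psi(B),C)$ partition the matrices $B$ into at most $q^{m_B+L}$ classes. By (12), except with probability at most $q^{-c}$, the class $\mathcal S$ containing $B$ satisfies
$$|\mathcal S|\ge q^{kn+c(s+1)}.\tag{13}$$

Call $x$ *popular* for $B$ if at least $q^{-k}|\mathcal S|$ members $B'\in\mathcal S$ satisfy $x^{\rm T}B'=x^{\rm T}B$. Call $B$ *bad* if at least a fraction $1/s$ of all $x$ are popular for it. We bound the number of bad members of $\mathcal S$ by double counting.

For a bad $B$, choose popular vectors $x_1,\dots,x_{n-c}$ that are linearly independent modulo the column space of $A$. Each step excludes at most $q^{s-c}\le q^s/(2s)$ vectors. There are thus at least $(q^s/(2s))^{n-c}$ choices.

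Conversely, fix such a tuple. Popularity leaves at most $q^k$ values for each $x_t^{\rm T}B$. These values, the fixed matrix $C$, and $c$ further rows determine $B$. The tuple therefore arises from at most $q^{kn+cr}$ members of $\mathcal S$.

There are at most $q^{s(n-c)}$ tuples, so the number of bad members is at most
$$(2s)^nq^{kn+cr}\le q^{kn+cs}.$$
Under (13), this is at most a fraction $q^{-c}$ of $\mathcal S$. Altogether, $x$ is popular with probability at most $q^{r-s}+2q^{-c}+1/s\le3/s$.

We finish with the collision estimate behind the leftover hash lemma [11]. The entropy in the lemma equals $\mathbb E[-\log\pi]$, where $\pi$ is the fraction of $B'\in\mathcal S$ with $x^{\rm T}B'P=x^{\rm T}BP$. A nonzero row vector is annihilated by $P$ with probability at most $q^{-k}$. If $x$ is not popular, then $\mathbb E_P[\pi]\le2q^{-k}$, and Jensen's inequality gives $\mathbb E_P[-\log\pi]\ge k-1$. Since $-\log\pi\ge0$ always, the entropy is at least $(1-3/s)(k-1)\ge k-4$. ∎

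Let $k_B$ be the largest $k\in[r]$ satisfying (12), or zero if there is none. Define $k_A$ in the same way. The conclusion of Lemma 4 is trivial for $k=0$.

Let $G$ be an independent uniform invertible $r\times r$ matrix, and let $P$ consist of its first $k_B$ columns. We bound the entropy of the first $k_B$ columns of $CG$ row by row, and that of the remaining columns one column at a time.

*The first $k_B$ columns.* Let $a_1,\dots,a_r$ be the columns of $A$. The chain rule gives
$$H\big(CP\mid G,A,\psi(B)\big)\ge\sum_{i=1}^rH\big(a_i^{\rm T}BP\mid P,a_1,\dots,a_i,a_1^{\rm T}B,\dots,a_{i-1}^{\rm T}B,\psi(B)\big).$$
Here the later columns of $A$ and $G$ were dropped by independence. In term $i$, we may replace $a_i$ by a fresh uniform vector $x$ without changing the joint distribution. Conditioning further on $A$ and $C$ and applying Lemma 4 bounds the term below by $k_B-4$.

*The remaining columns.* Let $b_1,\dots,b_r$ be the columns of $BG$. This matrix is uniform and independent of $(A,G)$. The same replacement argument, with the roles exchanged in Lemma 4, gives
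$$H\big(A^{\rm T}b_j\mid G,B,A^{\rm T}b_1,\dots,A^{\rm T}b_{j-1},\phi(A)\big)\ge k_A-4.$$
We have omitted the random projection in the lemma, which can only increase the entropy.

Combining the two parts, we obtain
$$L\ge H\big(CG\mid G,\phi(A),\psi(B)\big)\ge rk_B+(r-k_B)k_A-8r.$$
With $D=r^2-L$, this reads
$$D\le(r-k_A)(r-k_B)+8r.\tag{14}$$

Suppose that $k_A,k_B<r$. The maximality of $k_B$ gives $n(r-k_B)\le m_B-D+O(cs)$, and likewise for $A$. By (14) and the inequality of arithmetic and geometric means,
$$D+(s-r)\sqrt D\le\mu sr+o(s^2).\tag{15}$$
If $k_A=r$ or $k_B=r$, then $D\le8r$, and (15) also holds.

Dividing (15) by $sr$ yields $a(1-R)+(1-a)\sqrt{1-R}\le\mu+o(1)$. By (5), this means $R\ge1-u^2-o(1)$. ∎

## Appendix D: Proof of Theorem 7

At least a quarter of all $s\times r$ matrices have rank $s$. There are thus at least $q^{2rs}/16$ pairs $(A,B)$ in which both have rank $s$. Classify these pairs by the difference $\alpha(A)-\beta(B)$.

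If $(A,B)$ and $(A',B')$ are in the same class, then $\alpha(A)+\beta(B')=\alpha(A')+\beta(B)$. Therefore
$$A^{\rm T}B'=A'^{\rm T}B.\tag{16}$$

Fix a member $(A_0,B_0)$ of a class. For any other member $(A,B)$, (16) gives $A_0^{\rm T}B=A^{\rm T}B_0$. Comparing row spaces shows that $B=gB_0$ for an invertible $s\times s$ matrix $g$, and then $A^{\rm T}=A_0^{\rm T}g$. In particular, $g$ determines the pair.

For two members with matrices $g$ and $g'$, (16) becomes $A_0^{\rm T}gg'B_0=A_0^{\rm T}g'gB_0$. Hence $gg'=g'g$.

By Schur's theorem, pairwise commuting $s\times s$ matrices over any field span a space of dimension at most $\lfloor s^2/4\rfloor+1$; see [12]. Each class therefore has at most $q^{s^2/4+1}$ members, and
$$|\Gamma|\ge q^{2rs-s^2/4-1}/16\ge q^{2rs-s^2/4-5}.\qquad∎$$
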